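\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bH}{\mathbf H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\dep}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\title{One Langevin Sample per Cell: Almost Sure Convergence of Annealed Policy and Value Iteration for Periodic Analytic Drift Control}
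\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous policy--value iteration moves the control at each state by a Langevin diffusion and updates the value function on the same time scale. We study its sampled form, in which each cell of a partition of the state space holds one control, and no density, entropy or maximizer is computed. We consider discounted drift control with nondegenerate noise, states and controls on tori, and analytic drift and reward. We prove almost sure convergence to the unregularized value function when the cells use independent Brownian motions, the mesh tends to zero at any rate, and the temperature is $c/\ln(2+\tau)$ with $c$ above the critical depth of the optimal Hamiltonian. A fixed, sufficiently fine partition gives any prescribed accuracy. No concavity, monotonicity or large discount is assumed, and no rate is obtained. Independence cannot be dropped: in an explicit example, the iteration with one Brownian motion for all states fails for every schedule $\lambda_\tau\downarrow0$ with $\lambda_{\tau+1}/\lambda_\tau\to1$. The main tool is a stability theorem, valid over exponentially long times, for low-temperature Langevin dynamics with an analytic potential and an arbitrary small adapted error in the drift.
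\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; Policy iteration; Langevin dynamics; Simulated annealing; Metastability; Stochastic control.

\medskip
\noindent\textbf{MSC codes.} 93E20, 93E35, 60H10, 60F10

\section{Introduction}

Policy iteration solves a stochastic control problem by alternately evaluating a policy and maximizing a Hamiltonian. With entropy regularization \cite{WZZ}, the maximizer is replaced by a Gibbs distribution. Convergence is known in many settings \cite{KSS,HWZ,MWZ,TWZ}, also with errors in both steps \cite{Jiao}. These results take the maximization, or accurate Gibbs sampling, as given. For a nonconcave Hamiltonian this is a global problem that has to be solved again at every state and in every round.

Feng and Wang \cite{FW} proposed to remove this inner loop. They attach a Langevin diffusion to each state and update the value function simultaneously, so that the potential of the diffusion is learned while the diffusion runs. They prove policy improvement, and exponential convergence under monotonicity and concavity conditions. Their aim is to solve control problems by sampling, and they leave the convergence of general inhomogeneous diffusions as a problem for future work. Their value update, however, uses the law of the diffusion and its entropy. In their experiments these come from Gaussian formulas or a Fokker--Planck solver, and in \cite{FWam} from a parametric density. The global convergence theorems for Wasserstein policy gradient \cite{SZ,ZGL} also concern laws at a fixed temperature. Entropy annealing for mirror descent \cite{SSZ} reaches the unregularized optimum, using full Gibbs densities and exact policy evaluation.

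The closest work is that of Feng, Shao and Wang \cite{FSW}. They insert the sample itself in the value equation, drive all states by one Brownian motion, and let the temperature decrease. Their contraction theorem requires a strong concavity condition and a small-gain condition. For nonconcave Hamiltonians they restart the noiseless iteration from a global maximizer. This leaves open whether the noise alone leads the coupled iteration to the optimal control.

We answer this question for drift control with nondegenerate state noise, on tori, with analytic drift and reward. The answer depends on how the Langevin noise is correlated across states, which the equations for the laws do not see.

With \emph{independent} noises, one sample per cell is enough (Theorem~\ref{thm:main}). Suppose that the temperature is $c/\ln(2+\tau)$, with $c$ above the critical depth of the optimal Hamiltonian, and that the mesh tends to zero. Then both the value iterate and the value of the current sampled policy converge almost surely to the optimum. No relation between mesh and temperature is needed. With a \emph{common} noise this is false (Theorem~\ref{thm:common}). We give a model with trigonometric polynomial coefficients in which, for every large $c$, the value iterate is a fixed distance below the optimum with probability tending to one. Theorem~\ref{thm:finite} extends the positive result to finite-state problems with analytic rates and rewards, and with sufficiently many samples per state. It covers monotone finite-difference schemes for controlled diffusion coefficients on a fixed grid. We do not treat controlled diffusion coefficients in the continuum. Our proofs use compactness and give no rate.

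The difficulty is that the sampled iteration does not improve the policy at every step. At temperature $\lambda$, a sample may need a time $e^{C/\lambda}$ to leave a local maximum, and its potential fluctuates throughout this time. Classical annealing theory \cite{CHS,Hajek,HKS} treats a fixed potential, and its extensions \cite{FG,DM} treat potentials that are known to converge. Here the convergence of the potential is what has to be proved. We therefore regard the fluctuation as an arbitrary adapted drift of size $\eta$. Theorem~\ref{thm:robust} shows that at any given time up to $e^{C/\lambda}$, with high probability, such a drift has lowered the unperturbed potential by only $O(\eta)$, uniformly over an analytic family. For each member of the family the loss is $o(\eta)$. A heat kernel estimate shows, on the other hand, that a change of the value gradient must be paid for by a proportional gain. The gain therefore exceeds the loss. The proof of Theorem~\ref{thm:robust} uses the embedded chains of Freidlin and Wentzell \cite{FrW}, length bounds from tame geometry \cite{Kur,DK}, and the weighted sums that Hendrickx and Tsitsiklis \cite{HT} introduced for cut-balanced consensus.

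Section~\ref{sec:problem} states the control problem, and Section~\ref{sec:iter} the iteration and the main theorem. Section~\ref{sec:langevin} treats inhomogeneous Langevin dynamics. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:ex} contains the counterexample and the finite-state case.

\section{Stochastic Control Problem}\label{sec:problem}

Let $\T^d=(\R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one. We write $|F|$ for the measure of a set, $\|\cdot\|_p$ for the $L^p(\T^d)$ norm, and $\av v=\int v\,dx$. For a progressively measurable control $\mathbf u$ with values in $\T^n$, in the weak formulation, let
\[
dX_t=b(X_t,\mathbf u_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x\in\T^d,\qquad
J(x,\mathbf u)=\E\int_0^\infty e^{-\beta t}f(X_t,\mathbf u_t)\,dt .
\]
The value function is $V=\sup_{\mathbf u}J(\cdot,\mathbf u)$.

\begin{assumption}\label{ass}
(i) $f$ and $b$ are real analytic on $\T^d\times\T^n$. (ii) $\sigma$ is Lipschitz, $\sigma\sigma^\top$ is positive definite, and $\beta>0$.
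\end{assumption}

Controls in a box $[-1,1]^n$ are included through the parametrization $u\mapsto(\sin u_1,\dots,\sin u_n)$, which does not change $V$. Put
\[
\bH(x,u,p)=f(x,u)+b(x,u)\cdot p,\qquad \cL v=\tfrac12\mathrm{Tr}(\sigma\sigma^\top D^2v)-\beta v .
\]
It is classical that $V$ is the unique $C^2$ solution of
\begin{equation}\label{eq:HJB}
\cL V+\max_u\bH(x,u,DV)=0 .
\end{equation}

\begin{definition}
The \emph{critical depth} $\dep(H)$ of a continuous $H:\T^n\to\R$ is the infimum of the numbers $D\ge0$ such that every $u$ can be joined to a global maximizer of $H$ by a path in $\{H\ge H(u)-D\}$. We set
\[
c_*=\sup_x\dep\big(\bH(x,\cdot,DV(x))\big).
\]
\end{definition}

We shall often use the linear equation
\begin{equation}\label{eq:lin}
\partial_tz=\cL z+\bar b_t(x)\cdot Dz+S_t(x),\qquad t\ge s,
\end{equation}
with bounded measurable drift $\bar b$ and source $S$. Its solution is
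\[
z(t)=e^{-\beta(t-s)}\Gamma_{t,s}z(s)+\int_s^te^{-\beta(t-r)}\Gamma_{t,r}S_r\,dr ,
\]
where the $\Gamma_{t,r}$ are Markov kernels. For $t-r\le1$ their densities have two-sided Gaussian bounds and a Gaussian gradient bound, with constants that depend on $\bar b$ only through $\|\bar b\|_\infty$ \cite{MPZ}. Periodization and the Chapman--Kolmogorov equation give, for all $t>r$,
\begin{equation}\label{eq:kernel}
C^{-1}\le\int\Gamma_{t,r}(x,y)\,dx\le C,\qquad
\Gamma_{t,r}(x,y)+|D_x\Gamma_{t,r}(x,y)|\le k_{t-r}(x-y),
\end{equation}
and $\Gamma_{t,r}\ge C^{-1}$ if $t-r\ge1$. Here $k_\rho(x)=C\rho^{-(d+1)/2}e^{-|x|^2/(C\rho)}$ for $\rho<1$, and $k_\rho=C$ for $\rho\ge1$. Throughout,
\[
q=\frac{d+1}{d},\qquad \bar\eps=\eps^{1/(d+1)}\quad\text{for }\eps\in(0,1].
\]

\begin{lemma}\label{lem:lin}
Let $z$ solve \eqref{eq:lin} on $[s,t]$, with $t\ge s+1$ and $|\bar b|,|S|\le R$. There is $C=C(R,\sigma,\beta,d)$ such that:
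\begin{enumerate}
\item[(i)] If $\|S_r^-\|_1\le\eps$ for all $r$, then $z(t)\ge-e^{-\beta(t-s)}\|z(s)\|_\infty-C\bar\eps$.
\item[(ii)] $\av{z(t)}\ge C^{-1}\int_{t-1}^t\|S_r^+\|_1dr-C\int_s^te^{-\beta(t-r)}\|S_r^-\|_1dr-\|z(s)\|_\infty$.
\item[(iii)] If $|S_r|\le G+E_r$, where $G\ge0$ does not depend on $r$, $0\le E_r\le R$ and $\|E_r\|_1\le\eps$, then
\[
\Big\|\sup_{s+1\le r\le t}|Dz(r)|\Big\|_q\le C\big(\|G\|_1+\bar\eps+\|z(s)\|_\infty\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\rho<1$ we have $\|k_\rho\|_q\le C\rho^{-1+1/(2d+2)}$. Hence $\int_0^\infty e^{-\beta\rho}\|k_\rho\|_q\,d\rho<\infty$. A bounded function with $L^1$ norm at most $\eps$ has $L^{d+1}$ norm at most $C\bar\eps$, so H\"older's inequality gives (i). Part (ii) follows from the first bound in \eqref{eq:kernel}. In (iii), for every $r\in[s+1,t]$,
\[
|Dz(r)|\le C\|z(s)\|_\infty+C\bar\eps+\int_0^\infty e^{-\beta\rho}\,k_\rho*G\,d\rho .
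\]
The right side does not depend on $r$, and Young's inequality applies.
\end{proof}

\section{Policy and Value Iterations}\label{sec:iter}

Let $(\mathcal Q_\tau)_{\tau\ge0}$ be deterministic finite Borel partitions of $\T^d$. They change at most finitely often on bounded intervals, and only by splitting cells. Let $h(\tau)$ be the largest diameter of a cell, and $h_\infty=\lim h(\tau)$. Each cell has a marked point and its own $n$-dimensional Brownian motion, and these Brownian motions are independent. Write $[x]_\tau$ for the marked point of the current cell of $x$. Write $B^x$ for the Brownian motion whose increments are those of the current cell of $x$.

\begin{definition}
Let $v^0\in C^1(\T^d)$, let $x\mapsto u_0^x\in\T^n$ be constant on the cells of $\mathcal Q_0$, and let $\lambda_\tau>0$ be nonincreasing. A \emph{run} is the solution of
\begin{align}
du^x_\tau&=\nabla_u\bH\big([x]_\tau,u^x_\tau,Dv^\tau([x]_\tau)\big)\,d\tau+\sqrt{2\lambda_\tau}\,dB^x_\tau,\label{eq:u}\\
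\partial_\tau v^\tau(x)&=\cL v^\tau(x)+\bH\big(x,u^x_\tau,Dv^\tau(x)\big).\label{eq:v}
\end{align}
\end{definition}

Thus each cell holds one control, which it passes to its parts if it is split. Equation \eqref{eq:v} is the value dynamics of \cite{FSW}. We write $J(\cdot,u_\tau)$ for the value of the stationary feedback $x\mapsto u_\tau^x$.

\begin{lemma}\label{lem:wp}
The system \eqref{eq:u}--\eqref{eq:v} has a unique global solution, which is adapted. It satisfies $v^\tau\le V+O(e^{-\beta\tau})$. There are $\alpha\in(0,1)$ and $R$, depending only on $\|f\|_\infty,\|b\|_\infty,\sigma,\beta,d$, such that
\begin{equation}\label{eq:compact}
\|v^\tau\|_{C^{1,\alpha}}\le R,\qquad \|v^\tau-v^{\tau'}\|_{C^1}\le R|\tau-\tau'|^\alpha
\end{equation}
for all $\tau,\tau'$ beyond a deterministic time that depends on $\|v^0\|_\infty$.
\end{lemma}

\begin{proof}
Fix the Brownian paths and subtract the noise from $u$. Write \eqref{eq:v} in integral form, using the kernel of $\cL$. The nonlinearities are locally Lipschitz in $(u,Dv)$ for the supremum norm, and $\int_0^T\|k_\rho\|_1d\rho=O(\sqrt T)$ as $T\to0$. Picard iteration therefore gives a unique adapted local solution.

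Equation \eqref{eq:v} has the form \eqref{eq:lin}, with drift $b(x,u_\tau^x)$ and source $f(x,u_\tau^x)$. Hence $\|v^\tau\|_\infty\le e^{-\beta\tau}\|v^0\|_\infty+\|f\|_\infty/\beta$, and \eqref{eq:kernel} excludes explosion of $Dv^\tau$. Interior $W^{1,2}_p$ estimates and parabolic embedding \cite{Kry} give \eqref{eq:compact}. Finally, by \eqref{eq:HJB}, the error $e=V-v^\tau$ solves
\begin{equation}\label{eq:error}
\partial_\tau e=\cL e+b(x,u_\tau^x)\cdot De+\Delta_\tau,\qquad
\Delta_\tau(x)=\max_u\bH(x,u,DV)-\bH(x,u^x_\tau,DV)\ge0 .
\end{equation}
This gives the upper bound for $v^\tau$.
\end{proof}

Enlarge $R$ so that $V$ belongs to $\cK=\{\psi:\|\psi\|_{C^{1,\alpha}}\le R\}$. This set is compact in $C^1$.

\begin{theorem}[Almost sure convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\lambda_\tau=c/\ln(2+\tau)$ with $c>c_*$. For every $\eps>0$ there is $h_0>0$, depending only on $\eps$, $c$ and the model, such that every run with $h_\infty<h_0$ satisfies
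\[
\limsup_{\tau\to\infty}\Big(\|v^\tau-V\|_{C^1}+\|V-J(\cdot,u_\tau)\|_\infty\Big)\le\eps\qquad\text{almost surely.}
\]
In particular, if $h(\tau)\to0$, then almost surely $v^\tau\to V$ in $C^1$ and $J(\cdot,u_\tau)\to V$ uniformly.
\end{theorem}

\begin{remark}
If $b=0$ and $f=f(u)$, each sample is an ordinary annealing diffusion, and $c_*=\dep(f)$ is the depth that appears in Hajek's cooling criterion \cite{Hajek}. In general the intermediate Hamiltonians may have wells much deeper than $c_*$. The theorem shows that they need not be taken into account in choosing $c$.
\end{remark}

\section{Inhomogeneous Langevin Dynamics}\label{sec:langevin}

Let $\mathcal H=\{\bH(x,\cdot,p):x\in\T^d,\ |p|\le R\}$. For $H\in\mathcal H$ put
\[
g(y)=\min\{|\nabla H(u)|:H(u)=y\},
\]
with $g=\infty$ outside the range of $H$. The function $g$ is lower semicontinuous. Beyond smoothness, analyticity is used only through the following known facts; compare \cite{Kur,DK}.

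\begin{lemma}\label{lem:geom}
There is $C_0\ge1$ such that every $H\in\mathcal H$ has the following properties.
\begin{enumerate}
\item[(i)] $\osc H\le C_0$ and $\int_\R dy/g(y)\le C_0$. In particular, gradient trajectories of $H$ have length at most $C_0$.
\item[(ii)] For every $r>0$, the set $\{|\nabla H|\le r\}$ has at most $C_0$ components. Any two points of a component are joined in it by a curve of length at most $C_0$.
\item[(iii)] $H$ has finitely many critical values, and $H(\{|\nabla H|\le r\})$ lies within distance $o(r)$ of them as $r\to0$. This rate may depend on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed the tori as products of circles. The family $\mathcal H$ is then definable in the o-minimal structure $\R_{\rm an}$; we use standard properties of such structures \cite{vdD}. The members of a definable family of sets have a bounded number of components. By the Cauchy--Crofton formula, the members of a definable family of curves in a bounded set therefore have bounded length.

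By definable choice, we can select for each $y$ a point $\gamma(y)$ at which $g(y)$ is attained, definably in $(x,p,y)$. The map $\gamma$ is injective and piecewise $C^1$. Differentiating $H(\gamma(y))=y$ gives $1\le g(y)|\gamma'(y)|$, which proves (i). For (ii), Hardt's triviality theorem reduces the sets $\{|\nabla H|\le r\}$ to finitely many models. Triangulating these gives a definable family of connecting curves. Part (iii) follows by compactness from the \L ojasiewicz inequality $|H(u)-H(z)|^\vartheta\le C|\nabla H(u)|$, which holds with some $\vartheta<1$ near each critical point $z$.
\end{proof}

\begin{definition}
An \emph{$(H,\eta,\lambda)$-process} is a solution, on any filtered probability space and from any deterministic starting point, of
\[
du_t=(\nabla H(u_t)+\xi_t)\,dt+\sqrt{2\lambda}\,dB_t ,
\]
where $\xi$ is progressively measurable and $|\xi_t|\le\eta$. Given $H$ and $\eta$, an event is \emph{exponentially unlikely} on a range of times if there is $\delta>0$ such that its probability is at most $e^{-\delta/\lambda}$ for all $\lambda\le\delta$, all $(H,\eta,\lambda)$-processes and all $t$ in the range.
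\end{definition}

We use the standard fact that, conditionally on the past at a finite stopping time, the future of such a process again has the law of such a process.

\begin{theorem}[Stability under adapted perturbations]\label{thm:robust}
There is $C_1$, depending only on $C_0$, such that the following hold for all $H\in\mathcal H$ and $\eta,c>0$.
\begin{enumerate}
\item[(a)] The event $\{H(u_t)<H(u_0)-C_1\eta\}$ is exponentially unlikely for $t\le e^{c/\lambda}$.
\item[(b)] For every $\kappa>0$ there is $\eta_0(H,\kappa)>0$ such that (a) holds with $\kappa$ in place of $C_1$ whenever $\eta\le\eta_0(H,\kappa)$.
\item[(c)] If $a>\dep(H)+C_1\eta$, the event $\{H(u_t)<\max H-C_1\eta\}$ is exponentially unlikely for $e^{a/\lambda}\le t\le e^{c/\lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\osc H\le C_0$, we may assume $\eta\le1$. The constants $C,C_2,C_3$ depend only on $C_0$. All estimates hold for small $\lambda$, with a threshold that may depend on $H$ and $\eta$ but not on the process. Factors independent of $\lambda$ are absorbed in $e^{\eta/\lambda}$.

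Choose $r\in(2\eta,3\eta)$ such that $r^2$ is a regular value of $|\nabla H|^2$. Let $Z_1,\dots,Z_K$ be the components of $Z=\{|\nabla H|\le r\}$, so that $K\le C_0$. Each set $Z_i^\circ=Z_i\cap\{|\nabla H|<r\}$ is open and nonempty. With $m_i=\max_{Z_i}H$, we have $H\ge m_i-3C_0\eta$ on $Z_i$. Put $T=1+3C_0/\eta$ and
\[
\varsigma_0=\inf\{t\ge0:u_t\in Z\},\qquad \varsigma_{k+1}=\inf\{t\ge\varsigma_k+T:u_t\in Z\}.
\]

\smallskip\noindent\emph{Step 1 (Descent in one step).}
Let $\phi$ be smooth and nondecreasing. By It\^o's formula, the drift of $e^{-\phi(H(u_t))/\lambda}$, divided by this quantity, is at most
\begin{equation}\label{eq:ito}
-\frac{\phi'|\nabla H|}{\lambda}\big((1-\phi')|\nabla H|-\eta\big)+\|\Delta(\phi\circ H)\|_\infty .
\end{equation}
For $\phi'=1/4$, the first term is at most $-\eta^2/(4\lambda)$ outside $Z$. Hence
\[
\PP(\varsigma_0>t)\le\exp\Big(\frac{C_0-t\eta^2/2}{4\lambda}\Big).
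\]
It follows that $\varsigma_1$ has a uniformly bounded second moment. Also, for every $M$ there is $T'$ with $\PP(\varsigma_1>T')\le e^{-M/\lambda}$.

If $0\le\phi'\le(1-\eta/g)^+$, the first term in \eqref{eq:ito} is nonpositive everywhere. We apply optional stopping on $[0,T']$ and then let $\phi'$ increase to the lower semicontinuous function $(1-\eta/g)^+$. For $\theta'<\theta$, uniformly over processes with $H(u_0)\ge\theta$, this gives
\begin{equation}\label{eq:descent}
\limsup_{\lambda\to0}\lambda\ln\PP\Big(\min_{t\le\varsigma_1}H(u_t)\le\theta'\Big)
\le-\int_{\theta'}^\theta\Big(1-\frac\eta g\Big)^+dy\le-(\theta-\theta')+C_0\eta .
\end{equation}

\smallskip\noindent\emph{Step 2 (The flow across a cut).}
For each $i$ choose any process that starts in $Z_i$. Set
\[
p_{ij}=\PP(u_{\varsigma_1}\in Z_j),\qquad w_{ij}=e^{m_i/\lambda}p_{ij}.
\]
Let $S_{ij}$ be the supremum, over paths from $Z_i$ to $Z_j$, of the minimum of $H$ on the path. For a nonempty proper subset $I$ of $\{1,\dots,K\}$, put $S(I)=\max_{i\in I,j\notin I}S_{ij}$ and $w(I)=\sum_{i\in I,j\notin I}w_{ij}$. Note that $S(I)=S(I^c)$. We claim that
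\begin{equation}\label{eq:cut}
e^{(S(I)-C_2\eta)/\lambda}\le w(I)\le e^{(S(I)+C_2\eta)/\lambda}.
\end{equation}
To reach $Z_j$ from $Z_i$, the process must visit $\{H\le S_{ij}\}$. The upper bound thus follows from \eqref{eq:descent}.

For the lower bound, take a path from $\bigcup_{i\in I}Z_i^\circ$ to $\bigcup_{j\notin I}Z_j^\circ$ on which $H\ge S(I)-C\eta$. Every gradient ascent trajectory enters one of these two open sets. The points whose trajectory meets the first set form an open set, and so do those whose trajectory meets the second. Since the path is connected, one of its points has both properties. Thus a single trajectory meets $Z_i$ and $Z_j$, for some $i\in I$ and $j\notin I$ with $\min(m_i,m_j)\ge S(I)-C\eta$.

From the starting point in $Z_i$, let $\gamma$ move within $Z_i$ to this trajectory, follow it to $Z_j$, and move within $Z_j$ to a fixed point of $Z_j^\circ$. This curve has length at most $3C_0$. Let it travel at speed $|\nabla H|+\eta$ and then wait until time $T$. Its cost is
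\[
\mathcal I=\frac14\int_0^T\big(|\dot\gamma-\nabla H(\gamma)|+\eta\big)^2dt .
\]
Inside $Z$, and on the trajectory if it is followed upwards, the cost per unit time is at most $16\eta^2$. If the trajectory is followed downwards, it costs the drop in $H$ plus $\eta$ times its length. Hence $\mathcal I\le(m_i-m_j)^++C\eta$.

By Girsanov's theorem, there is a measure $\mathbb Q$ under which $u=\gamma+\sqrt{2\lambda}\tilde B$ for a Brownian motion $\tilde B$. With $\mathbb Q$-probability at least $1/2$, we have $\sup|u-\gamma|=O(\sqrt\lambda)$, and the stochastic integral in $\ln(d\PP/d\mathbb Q)$ is $O(\lambda^{-1/2})$. On this event $u_T\in Z_j$ and $\ln(d\PP/d\mathbb Q)\ge-\mathcal I/\lambda-O(\lambda^{-1/2})$. Therefore $w_{ij}\ge e^{(\min(m_i,m_j)-C\eta)/\lambda}$, which proves \eqref{eq:cut}. The pair $(i,j)$ does not depend on the chosen processes.

\smallskip\noindent\emph{Step 3 (Hitting times).}
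Fix a nonempty set $\cN$ of labels, and put $Z_\cN=\bigcup_{i\in\cN}Z_i$. Let $\zeta$ be the first of the times $\varsigma_k$, $k\ge0$, at which $u\in Z_\cN$. Let $\Theta_i$ be the supremum of $\E\zeta$ over processes that start in $Z_i$. By Step 2, the set $Z_\cN$ is reached within $K$ steps with a probability bounded below for fixed $\lambda$. Hence $\Theta_i<\infty$.

For $i\notin\cN$, choose a process with $\E\zeta\ge\Theta_i-1$. For $i\in\cN$, choose any process. Conditioning at $\varsigma_1$ gives
\begin{equation}\label{eq:bellman}
\sum_jw_{ij}(\Theta_i-\Theta_j)\le e^{m_i/\lambda}(1+\E\varsigma_1)\le e^{(m_i+\eta)/\lambda},\qquad i\notin\cN .
\end{equation}
Relabel so that $\Theta_1\ge\dots\ge\Theta_K$ and $\cN=\{K'+1,\dots,K\}$. For $k\le K'$, put $D_k=\Theta_k-\Theta_{k+1}\ge0$ and $I_k=\{1,\dots,k\}$. Let $\Lambda=e^{2C_2\eta/\lambda}$. Multiply \eqref{eq:bellman} by $\Lambda^{-i}$ and sum over $i\le k$. On the left, the coefficient of $D_l$ is
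\[
\sum_{i\le\min(k,l)}\Lambda^{-i}\sum_{j>l}w_{ij}-\sum_{l<i\le k}\Lambda^{-i}\sum_{j\le l}w_{ij}.
\]
For $l<k$ this is at least $\Lambda^{-l}\big(w(I_l)-\Lambda^{-1}w(I_l^c)\big)$, which is nonnegative by \eqref{eq:cut}. For $l>k$ it is also nonnegative, and for $l=k$ it is at least $\Lambda^{-k}w(I_k)$. Since $K\le C_0$, we obtain
\begin{equation}\label{eq:gap}
D_k\le\exp\Big(\frac{\max_{i\le k}m_i-S(I_k)+C\eta}{\lambda}\Big).
\end{equation}
In particular, for $i\in\cN$ and any process that starts in $Z_i$,
\begin{equation}\label{eq:excursion}
\sum_jp_{ij}\Theta_j\le e^{-m_i/\lambda}\sum_{k\le K'}D_k\,w(I_k^c)
\le\exp\Big(\frac{\max_{j\notin\cN}m_j-m_i+C_3\eta}{\lambda}\Big).
\end{equation}
If $\cN$ contains all labels, the left side is zero.

\smallskip\noindent\emph{Step 4 (Descent over long times).}
Call an interval a \emph{band} if $g>3\eta$ on it and its length is at least $(C_3+1)\eta$. Let $\theta'<\theta$ lie in a common band. We claim that there is $\delta>0$ such that
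\begin{equation}\label{eq:long}
H(u_0)\ge\theta\quad\Longrightarrow\quad\PP(H(u_t)\le\theta')\le e^{-\delta/\lambda}\ln(e+t)\quad\text{for all }t\ge0 .
\end{equation}
Each interval $H(Z_i)$ lies above or below the band. Let $\cN$ be the set of labels above it. It is nonempty, because $\max H\ge\theta$ is a critical value. Call a visit to $\{H\le\theta'\}$ a descent. By the first inequality in \eqref{eq:descent}, a descent by time $\varsigma_1$ has exponentially small probability. Without one, both $u_{\varsigma_0}$ and $u_{\varsigma_1}$ lie in $Z_\cN$.

Consider a process that starts in $Z_\cN$. Let $\zeta^+\ge1$ be the first $\varsigma_k$, $k\ge1$, at which it lies in $Z_\cN$, and call $[0,\zeta^+]$ a cycle. Let $A$ be the event that the cycle contains a descent. Then $A$ implies a descent by time $\varsigma_1$. The Cauchy--Schwarz inequality and \eqref{eq:excursion} give
\[
\E[\zeta^+1_A]\le\E[\varsigma_11_A]+\sum_jp_{ij}\Theta_j\le e^{-\delta'/\lambda}
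\]
for some $\delta'>0$. Hence $\PP(A,\ \zeta^+\ge l)\le e^{-\delta'/\lambda}/\max(1,l)$ for every integer $l\ge0$.

Now suppose that $H(u_t)\le\theta'$ and that there is no descent by time $\varsigma_0$. Then $t$ lies in a cycle that contains a descent. If this cycle began in $(t-l-1,t-l]$, its length is at least $l$. At most one cycle begins in each such interval. Conditioning at its beginning and summing over $0\le l\le t$ proves \eqref{eq:long}.

\smallskip\noindent\emph{Step 5 (Conclusion).}
The set $\{g\le3\eta\}=H(\{|\nabla H|\le3\eta\})$ is a union of at most $C_0$ intervals of length at most $3C_0\eta$. If $C_1$ is large, then $[H(u_0)-C_1\eta,H(u_0)]$ contains a band, and this band contains two consecutive points $\theta'<\theta$ of $(\eta/4)\mathbb Z$. Only finitely many pairs occur as $u_0$ varies. So \eqref{eq:long} proves (a).

For small $\eta$, Lemma~\ref{lem:geom}(iii) places $\{g\le3\eta\}$ within $\kappa\eta/8$ of the critical values, and these are more than $(C_3+1+2\kappa)\eta$ apart. Every interval of length $\kappa\eta$ then contains two consecutive points of $(\kappa\eta/8)\mathbb Z$ that lie in a common band. This proves (b).

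For (c), take $\cN=\{i:m_i=\max H\}$. The definition of $\dep(H)$ gives $S(I_k)\ge\max_{i\le k}m_i-\dep(H)$. By \eqref{eq:gap}, we have $\E\zeta\le e^{(\dep(H)+C\eta)/\lambda}$ from every starting point. If $a>\dep(H)+C\eta$, the event $\zeta>e^{a/\lambda}$ therefore has exponentially small probability. Moreover $H(u_\zeta)\ge\max H-3C_0\eta$. Applying (a) after time $\zeta$ and enlarging $C_1$ proves (c).
\end{proof}

In the iteration, the perturbations of different samples depend on each other through $v^\tau$. The next lemma shows that the bounds for the samples can nevertheless be multiplied.

\begin{lemma}\label{lem:product}
For $i=1,\dots,k$, let $u^i$ be an $(H_i,\eta_i,\lambda)$-process. Suppose that they share one filtration and that their driving Brownian motions form a $kn$-dimensional Brownian motion in it. For open sets $O_i$,
\[
\PP(u^i_t\in O_i\text{ for all }i)\le\prod_{i=1}^k\sup\PP(u_t\in O_i),
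\]
where the $i$th supremum is over the $(H_i,\eta_i,\lambda)$-processes that start at $u^i_0$.
\end{lemma}

\begin{proof}
Let $\varphi_i\ge0$ be the classical solution on $[0,t]\times\T^n$ of
\[
\partial_r\varphi_i+\lambda\Delta\varphi_i+\nabla H_i\cdot\nabla\varphi_i+\eta_i|\nabla\varphi_i|=0,
\]
with smooth terminal value $0\le\varphi_i(t,\cdot)\le1_{O_i}$. Each $\varphi_i(r,u^i_r)$ is a bounded supermartingale, and their covariations vanish. Their product is therefore a supermartingale. The feedback $\xi=\eta_i\nabla\varphi_i/|\nabla\varphi_i|$, with $0/0=0$, has a weak solution, along which $\varphi_i$ is a martingale. So $\varphi_i(0,u_0^i)$ is at most the $i$th supremum. Now let the terminal values increase to $1_{O_i}$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section the hypotheses of Theorem~\ref{thm:main} hold, and $s$ is an integer. We say that a statement holds \emph{eventually} if there is $h_0>0$ such that, in every run with $h_\infty<h_0$, it almost surely holds for all large $s$. Finitely many such statements hold eventually together. Constants $C$ depend only on the model and on $c$.

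We first show that rare events affect only a small part of the state space at once.

\begin{lemma}\label{lem:few}
Fix $\delta,\eps>0$ and a Borel set $F\subset\T^d$. For each $s$, consider $O(s^2)$ jointly measurable families of events $(A(x))_{x\in F}$. Suppose that for every $k$ and all large $s$, each family satisfies
\[
\PP(A(x_1)\cap\dots\cap A(x_k))\le s^{-k\delta}
\]
whenever $x_1,\dots,x_k$ lie in distinct cells of $\mathcal Q_s$. Then eventually $|\{x\in F:A(x)\text{ occurs}\}|\le\eps$ for all the families.
\end{lemma}

\begin{proof}
Fix $k\ge4/\delta$. Choose $h_0$ so that cells of diameter below $h_0$ have measure at most $\eps/(2k)$. If a set has measure above $\eps$, the $k$-tuples of its points that lie in distinct cells have measure at least $(\eps/2)^k$. By Fubini's theorem and Markov's inequality, the conclusion fails for a given family with probability at most $(2/\eps)^ks^{-4}$. Sum over the families and apply the Borel--Cantelli lemma.
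\end{proof}

Let
\[
\Xi_s(x)=1\wedge\sup_{s\le r\le t\le s+2}\Big|\int_r^t\sqrt{2\lambda_\tau}\,dB^x_\tau\Big| .
\]
These variables are independent in distinct cells, and $\PP(\Xi_s(x)>\eps)\le Ce^{-\eps^2/(C\lambda_s)}$. By Lemma~\ref{lem:few}, for every $\eps>0$ we eventually have
\begin{equation}\label{eq:noise}
\|\Xi_s\|_1\le\eps,\qquad \int\mathrm{dist}(u_r^x,u_t^x)\,dx\le C(t-r+\eps)\quad(s\le r\le t\le s+2).
\end{equation}

Policy improvement holds approximately on bounded time intervals.

\begin{lemma}\label{lem:short}
For every $\eps>0$, eventually $v^t\ge v^r-\eps$ for all $s\le r\le t\le s+2$.
\end{lemma}

\begin{proof}
Fix $\nu\in(0,1)$. The function $z=v^{\tau+\nu}-v^\tau$ solves \eqref{eq:lin} with drift $b(x,u^x_{\tau+\nu})$ and source
\[
S_\tau(x)=G(u^x_{\tau+\nu})-G(u^x_\tau),\qquad G=\bH(x,\cdot,Dv^\tau(x)).
\]
On $[\tau,\tau+\nu]$, let $\tilde u$ be $u^x$ minus the noise accumulated since $\tau$. By \eqref{eq:compact}, we have $\dot{\tilde u}=\nabla G(\tilde u)+\xi$ with $|\xi|\le C(\nu^\alpha+h(\tau)^\alpha+\Xi_{\lfloor\tau\rfloor}(x))$. The derivative of $G(\tilde u)$ is at least $-|\xi|^2/4$. Hence
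\[
S_\tau(x)\ge-C\big(\nu^{1+2\alpha}+h(\tau)^{2\alpha}+\Xi_{\lfloor\tau\rfloor}(x)\big).
\]
We use the maximum principle for the first two terms, and Lemma~\ref{lem:lin}(i) with \eqref{eq:noise} for the third. Eventually, then, $v^{\tau+\nu}-v^\tau\ge-C\nu^{1+2\alpha}$ for all $\tau\ge s$. Adding at most $2/\nu$ such increments and using \eqref{eq:compact} for the remainder gives $v^t-v^r\ge-C\nu^\alpha$. Choose $\nu$ small.
\end{proof}

We next apply Section~\ref{sec:langevin} on the long interval $[s,2s]$. For $\psi\in\cK$, write
\[
H^x=\bH(x,\cdot,D\psi(x)),\qquad M_t(x)=\sup_{s\le r\le t}|Dv^r(x)-D\psi(x)| .
\]

\begin{lemma}\label{lem:long}
Fix $\psi\in\cK$.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ there are $Y_0>0$ and a Borel function $\omega:\T^d\times[0,\infty)\to[0,\infty)$, nondecreasing in its second argument, with two properties. First,
\begin{equation}\label{eq:omega}
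\|\omega(\cdot,M(\cdot))\|_1\le\kappa\|M\|_q\qquad\text{whenever }M\ge0\text{ and }\|M\|_q\le Y_0 .
\end{equation}
Second, for every $\eps>0$, eventually
\[
\int\big(H^x(u^x_r)-H^x(u^x_t)-\omega(x,M_t(x))\big)^+dx\le\eps\qquad\text{for all }s\le r\le t\le2s .
\]
\item[(ii)] If $c>\sup_x\dep(H^x)$, there is $C_\psi$ such that for every $\eps>0$, eventually
\[
\int\big(\max H^x-H^x(u^x_t)-C_\psi M_{2s}(x)\big)^+dx\le\eps\qquad\text{for all }3s/2\le t\le2s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (Reduction to constant temperature).}
On $[s,2s]$ use the clock $(\lambda_\tau/\lambda_s)\,d\tau$. Its rate is at most one and equals $1+O(1/\ln s)$. In this clock, the interval has length at most $e^{c/\lambda_s}$, and $u^x$ has temperature $\lambda_s$ and drift $\nabla H^x+\xi^x$, where
\[
|\xi_\tau^x|\le LM_\tau(x)+\varrho_s,\qquad \varrho_s=C\big(h(s)^\alpha+1/\ln s\big),\qquad L=1+\|\nabla_ub\|_\infty .
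\]
Let $\hat u^{x,\eta}$ solve the same equation from time $s$, with $\xi^x$ projected onto the ball of radius $\eta$. By pathwise uniqueness, it agrees with $u^x$ up to time $t$ whenever $LM_t(x)+\varrho_s\le\eta$.

\smallskip\noindent\emph{Step 2 (Choice of $\omega$).}
Let $F_m(\eta,\ell)$ be the set of $x$ such that
\[
\PP\big(H^x(u_t)<H^x(u_0)-\ell\big)\le e^{-1/(m\lambda)}
\]
for all $\lambda\le1/m$, all $t\le e^{c/\lambda}$ and all $(H^x,\eta,\lambda)$-processes. For fixed $u_0$, $B$ and $\xi$, the solution depends continuously on $x$. By Fatou's lemma, $F_m(\eta,\ell)$ is closed. These sets increase with $m$; call their union $F(\eta,\ell)$.

Theorem~\ref{thm:robust}(a) gives $F(\eta,C_1\eta)=\T^d$. By part (b), for every $\kappa_1>0$ the Borel sets $U_j=\bigcap_{i\ge j}F(2^{-i},\kappa_12^{-i})$ increase to $\T^d$. Define
\[
\omega(x,M)=2LM\big(\kappa_1+C_11_{U_j^c}(x)+C_1\min(1,2^jLM)\big).
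\]
This function is Lipschitz in $M$, uniformly in $x$. H\"older's inequality gives
\[
\|\omega(\cdot,M)\|_1\le2L\|M\|_q\Big(\kappa_1+C_1|U_j^c|^{\frac1{d+1}}+C_1(2^jL\|M\|_q)^{\frac1{d+1}}\Big).
\]
Choosing $\kappa_1$, then $j$, then $Y_0$, we obtain \eqref{eq:omega}.

\smallskip\noindent\emph{Step 3 (Proof of (i)).}
Fix a small number $\nu$ with $1/\nu$ an integer. Eventually $\varrho_s\le\nu$. For given $x$ and $t$, let $\eta$ be the smallest integer power of two that is at least $LM_t(x)+\nu$. Since $M_t\le2R$, only finitely many values of $\eta$ can occur. For each of them take $\ell=C_1\eta$, and if $\eta\le2^{-j}$ take also $\ell=\kappa_1\eta$. Choose $m$ so that the sets $F(\eta,\ell)\setminus F_m(\eta,\ell)$ have total measure at most $\nu$.

For each such pair $(\eta,\ell)$, and for $r\le t$ in $\nu\mathbb Z\cap[s,2s]$, consider the events
\[
A(x)=\{H^x(\hat u^{x,\eta}_t)<H^x(\hat u^{x,\eta}_r)-\ell\},\qquad x\in F_m(\eta,\ell).
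\]
Points in distinct cells at time $s$ remain in distinct cells. Lemma~\ref{lem:product}, applied conditionally at time $r$, verifies the hypothesis of Lemma~\ref{lem:few} with $\delta=1/(mc)$. So eventually, for each pair of grid times $r\le t$ and all $x$ outside a set of measure $2\nu$,
\[
H^x(u^x_r)-H^x(u^x_t)\le\omega\big(x,M_t(x)+\nu/L\big).
\]
On the exceptional set the left side is at most $C_0$. For general $r\le t$, round both times down to the grid and use \eqref{eq:noise}; rounding down does not increase $M_t$. The integral in (i) is thus eventually $O(\nu)$.

\smallskip\noindent\emph{Step 4 (Proof of (ii)).}
Choose $a$ and $\eta_1>0$ with $\sup_x\dep(H^x)+C_1\eta_1<a<c$. For large $s$ and $t\ge3s/2-1$, the interval $[s,t]$ has length at least $e^{a/\lambda_s}=(2+s)^{a/c}$ in the new clock. For $\eta\le\eta_1$, repeat Step 3 with $r=s$, defining the closed sets $F_m$ by the event in Theorem~\ref{thm:robust}(c). For $\eta>\eta_1$, use $\osc H^x\le C_0\eta/\eta_1$. This gives (ii) with $C_\psi=2L\max(C_1,C_0/\eta_1)$.
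\end{proof}

The following proposition takes the place of policy improvement. If the iteration pauses near a suboptimal function, it gains a definite amount before it can lose much.

\begin{proposition}\label{prop:climb}
Let $\eps_0>0$, and let $\psi\in\cK$ satisfy $\av\psi\le\av V-\eps_0$. There are $\gamma,\eps>0$ such that eventually the following holds. If $\|v^r-\psi\|_{C^1}\le\eps$ for all $r\in[s,s+2]$, then there is $t_*\in[s+2,2s]$ with
\[
\av{v^{t_*}}\ge\av{v^s}+\gamma,\qquad \av{v^t}\ge\av{v^s}-\eps_0\quad\text{for }s\le t\le t_* .
\]
\end{proposition}

\begin{proof}
We choose $\kappa$ below, depending only on the model. Take $\omega$ and $Y_0$ from Lemma~\ref{lem:long}(i). We are free to decrease $Y_0$, and we choose $\eps<Y_0$ last. Put
\[
Y(t)=\|M_t\|_q,\qquad\Omega_t(x)=\omega(x,M_t(x)).
\]
The function $Y$ is nondecreasing, and it is uniformly H\"older continuous by \eqref{eq:compact}. Let $t_*$ be the first time at which $Y=Y_0$, or $2s$ if that is earlier. Since $Y(s+2)\le\eps$, we have $t_*\ge s+2$.

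\smallskip\noindent\emph{Step 1 (The equation for the increment).}
Let $\phi=\int_s^{s+1}v^r\,dr$. For $t\ge s+1$, put
\[
z(t)=v^t-\phi,\qquad P_t(x)=H^x(u^x_t)-\int_s^{s+1}H^x(u^x_r)\,dr .
\]
Integrating \eqref{eq:v} over $[s,s+1]$ gives $\cL\phi=-\int_s^{s+1}H^x(u_r^x)\,dr+O(\eps)$ in the supremum norm. Hence
\[
\partial_tz=\cL z+b(x,u_t^x)\cdot Dz+P_t+O(\eps),\qquad\|z(s+1)\|_\infty\le2\eps .
\]
By Lemma~\ref{lem:long}(i), for $s+1\le r\le t\le2s$,
\begin{equation}\label{eq:sandwich}
-\Omega_r-E_r\le P_r\le P_t+\Omega_t+E_{r,t},
\end{equation}
where $E_r$ and $E_{r,t}$ take values in $[0,C_0]$ and have $L^1$ norm at most $\eps$.

\smallskip\noindent\emph{Step 2 (Gains exceed losses).}
By \eqref{eq:sandwich}, $|P_r|\le P_t^++\Omega_t+E_r+E_{r,t}$. Lemma~\ref{lem:lin}(iii) and \eqref{eq:omega} give
\[
Y(t)\le C\big(\|P_t^+\|_1+\kappa Y(t)+\bar\eps\big),\qquad s+2\le t\le t_* .
\]
This also holds on $[s+1,s+2]$, where $Y\le\eps$. For small $\kappa$, we conclude that on $[s+1,t_*]$
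\[
\|P_t^+\|_1\ge C^{-1}Y(t)-\bar\eps,\qquad\|P_t^-\|_1\le\kappa Y(t)+\eps .
\]
Since $Y$ is nondecreasing,
\[
\int_{s+1}^te^{-\beta(t-r)}Y(r)\,dr\le\frac1{1-e^{-\beta}}\int_{t-1}^tY(r)\,dr .
\]
We can therefore fix $\kappa$ so small that Lemma~\ref{lem:lin}(ii) yields
\begin{equation}\label{eq:gain}
\av{v^t}-\av{v^s}\ge C^{-1}\int_{t-1}^tY(r)\,dr-C\bar\eps,\qquad s+2\le t\le t_* .
\end{equation}
For small $\eps$, this proves the second assertion. If $Y(t_*)=Y_0$, H\"older continuity bounds the integral in \eqref{eq:gain} at $t=t_*$ below by a positive number that depends only on $Y_0$ and the model. The first assertion then follows as well.

\smallskip\noindent\emph{Step 3 (The case $Y(2s)<Y_0$).}
Now $t_*=2s$. Since $c>c_*$, Lemma~\ref{lem:long}(ii) applies with $V$ in place of $\psi$. With $e(t)=V-v^t$,
\[
\sup_{s\le r\le2s}|Dv^r-DV|\le|De(t)|+2M_{2s},\qquad s\le t\le 2s .
\]
For $t\in[3s/2,2s]$, the source in \eqref{eq:error} therefore satisfies
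\[
\big\|(\Delta_t-C_V|De(t)|)^+\big\|_1\le2C_VY_0+\eps .
\]
We absorb $C_V|De|$ in \eqref{eq:error} by adding the bounded vector $C_VDe/|De|$ to the drift. Lemma~\ref{lem:lin}(i), applied to $-e$, gives
\[
e(2s)\le Ce^{-\beta s/2}+C(Y_0+\eps)^{1/(d+1)} .
\]
If $Y_0$ was chosen small enough, this is at most $\eps_0/2$ for large $s$. Then $\av{v^{2s}}\ge\av\psi+\eps_0/2\ge\av{v^s}+\eps_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps_0>0$, and let $\cK_0=\{\psi\in\cK:\av\psi\le\av V-\eps_0\}$. This set is compact in $C^1$. Cover it by finitely many balls with centers $\psi_i\in\cK_0$ and radii $\eps_i/2$, where $\eps_i$ is given by Proposition~\ref{prop:climb}. Let $\eps_*=\min_i\eps_i/2$. By compactness, there is $\gamma_*>0$ such that two elements of $\cK$ at $C^1$ distance above $\eps_*$ are at $L^1$ distance at least $\gamma_*$.

Suppose that $v^s\in\cK_0$. If $\|v^r-v^s\|_{C^1}\le\eps_*$ on $[s,s+2]$, then Proposition~\ref{prop:climb} applies with one of the $\psi_i$. Otherwise $\|v^r-v^s\|_1\ge\gamma_*$ for some $r\in[s,s+2]$, and Lemma~\ref{lem:short} eventually gives $\av{v^r}\ge\av{v^s}+\gamma_*/2$. In both cases, Lemma~\ref{lem:short} lets us round the final time up to an integer with an arbitrarily small loss. Hence there is $\gamma_0>0$ such that eventually the following holds: if $v^s\in\cK_0$, there is an integer $s'>s$ with
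\[
\av{v^{s'}}\ge\av{v^s}+\gamma_0,\qquad\av{v^t}\ge\av{v^s}-2\eps_0\quad\text{for }s\le t\le s'.
\]
After finitely many such steps we reach an integer time at which $v\notin\cK_0$. Until then, $\av{v^t}\ge\av{v^s}-2\eps_0$. At the next integer time at which $v\in\cK_0$, if there is one, Lemma~\ref{lem:short} gives $\av v\ge\av V-2\eps_0$, and we repeat the argument. It follows that
\[
\liminf_{\tau\to\infty}\av{v^\tau}\ge\av V-4\eps_0
\]
almost surely, in every run with $h_\infty$ small enough.

Since $v^\tau\le V+o(1)$, we obtain $\limsup\|v^\tau-V\|_1\le4\eps_0$. By compactness of $\cK$, we can make $\limsup\|v^\tau-V\|_{C^1}$ as small as we wish by decreasing $\eps_0$. Lemma~\ref{lem:long}(ii) with $\psi=V$ then does the same for $\limsup\|\Delta_\tau\|_1$. Finally, for fixed $\tau$, the function $V-J(\cdot,u_\tau)\ge0$ is a stationary solution of \eqref{eq:lin} with drift $b(x,u^x_\tau)$ and source $\Delta_\tau$. By Lemma~\ref{lem:lin}(i), it is at most $C\|\Delta_\tau\|_1^{1/(d+1)}$.
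\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A common Brownian motion selects a suboptimal control}

With one Brownian motion, a single rare event displaces the controls at all states together. The value gradient then changes by a fixed amount, and this can push the controls in some region into a deep suboptimal well. To realize this, take $d=1$, $n=2$, $\beta=1$, $\sigma=\sqrt2$, and
\begin{equation}\label{eq:example}
\begin{aligned}
f(x,u)&=-(2+\cos x)(1-\cos u_1)-\chi(x)\big(\Lambda\sin^2u_2+1-\cos u_2\big),\\
b(x,u)&=-4\Lambda\chi(x)(1+\cos u_2)^2,\qquad\chi(x)=\Big(\frac{1+\sin x}{2}\Big)^m .
\end{aligned}
\end{equation}
Assumption~\ref{ass} holds. Since $f\le0=f(x,0)$, we have $V=0$.

\begin{theorem}\label{thm:common}
There are $\Lambda>1$, $m\in\mathbb N$ and $h_0,c_1,\gamma>0$ with the following property. In the model \eqref{eq:example}, replace every $B^x$ in \eqref{eq:u} by one Brownian motion $B$. Use any initial data, and either partitions with $h_\infty<h_0$ or no discretization ($[x]_\tau=x$). If $\lambda_\tau\downarrow0$ and $\lambda_{\tau+1}/\lambda_\tau\to1$, then
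\[
\liminf_{\tau\to\infty}\E\min_x\big(V(x)-v^\tau(x)\big)>0 .
\]
If $\lambda_\tau=c/\ln(2+\tau)$ with $c\ge c_1$, then $\PP(v^\tau\le V-\gamma\text{ on }\T)\to1$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:wp} is pathwise and applies to these iterations. The constants $R_0,\rho,T,K,c_1$ below are absolute. We choose $\Lambda$ after them, then $m$, and then $h_0$. All times are large.

\smallskip\noindent\emph{Step 1 (The value gradient).}
The function $z=v+2+\frac12\cos x$ satisfies
\[
\partial_\tau z=z''-z+(2+\cos x)\cos u_1+S,\qquad|S|\le C\Lambda\chi(1+|v'|).
\]
Lemma~\ref{lem:wp} bounds $|v'|$ by a constant that depends on $\Lambda$ but not on $m$. Also $\|\chi\|_2\to0$ as $m\to\infty$. By \eqref{eq:kernel}, if $m$ is large, the contribution of $S$ to $z'$ over any late time interval is at most $1/20$. In particular $|v'|\le R_0$ for an absolute constant $R_0$. We also take $m$ so large that $\sin x\ge4/5$ on $\{\chi\ge1/2\}$.

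Fix $x$ with $\chi(x)\ge3/4$. For small $h_0$ we have $\chi([x]_\tau)\ge1/2$. Put $\theta=u_2^x-\pi$. Its drift is $-a\sin\theta$, where
\[
a=\chi([x]_\tau)\big(2\Lambda-1-(2\Lambda-8\Lambda p)(1-\cos\theta)\big),\qquad p=(v^\tau)'([x]_\tau).
\]
If $p\ge1/4$, then $a>0$ for every $\theta$. Choose $\rho\in(0,1/4)$ with $(2+8R_0)(1-\cos3\rho)\le1$. Then $a\ge(\Lambda-1)/2$ whenever $|\theta|\le3\rho$, for every $|p|\le R_0$.

Choose $T\ge1$ with $(R_0+1)e^{-T}\le1/20$ and $\pi e^{-T}\le\rho/2$. Divide time into windows of length $2T$, and let $\lambda_{(k)}$ be the temperature at the start of the $k$th window. In late windows, $\lambda_{(k)}/2\le\lambda_\tau\le\lambda_{(k)}$.

\smallskip\noindent\emph{Step 2 (Entering the well).}
We claim that, from any configuration at the start of a late window, $|\theta|\le\rho$ at its end with probability at least $\epsilon_k=e^{-c_1/\lambda_{(k)}}$.

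We change the measure to $\mathbb Q$ by shifting the common noise. Throughout the window, add the drift $K$ to the first coordinate. In the second half, lift $\theta$ to $\R$ so that it starts in $[-\pi,\pi]$, and add the drift $-\theta$, truncated at $\pm2\pi$, to the second coordinate. With $\mathbb Q$-probability at least $1/2$, the remaining noise stays below $\lambda_{(k)}^{1/4}$. We work on this event.

At every state $y$, the drift of $u_1^y$ is within $3$ of $K$. Subtract the noise from $u_1^y$ and differentiate its sine. This shows that the integral of $\cos u_1^y$ over any subinterval of the window is at most $CT/K$ in absolute value. Consider the contribution of $(2+\cos y)\cos u_1^y$ to $z'$ during the window. The last $\nu$ units of time contribute $O(\sqrt\nu)$. On the rest, the heat kernel is smooth and we integrate by parts in time. Choosing $\nu$ and then $K$, we make this contribution at most $1/20$.

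In the second half of the window, therefore, $|z'|\le3/20$ and $p\ge2/5-3/20=1/4$. The drift of $\theta$ is then $-a\sin\theta-\theta$ with $0<a\le C\Lambda$. So at the end of the window $|\theta|\le\pi e^{-T}+o(1)\le\rho$.

The added drift is bounded by $K+2\pi$. Hence $\E[(d\mathbb Q/d\PP)^2]\le\exp(2T(K+2\pi)^2/\lambda_{(k)})$. The Cauchy--Schwarz inequality proves the claim, with $c_1$ independent of $\Lambda$.

\smallskip\noindent\emph{Step 3 (Staying in the well).}
Suppose that $|\theta|\le\rho$ at the start of a window. On $\rho/2\le|\theta|\le3\rho$, the drift points inwards with speed at least $\mu=\frac12(\Lambda-1)\sin(\rho/2)$. We take $\Lambda$ so that $\mu\ge1$.

Suppose that $|\theta|$ reaches $3\rho$, or ends above $\rho$. Look at the time since its last visit to $[0,\rho/2]$, or since the start if there was none. Either the noise changes by at least $\rho/2+\mu\ell$ over an interval of some length $\ell$, or it changes by at least $2T\mu$ over the window. So the noise either oscillates by $\mu^{1/2}$ during the window, or by $\rho/2$ within a time $\mu^{-1/2}$. These events have probability at most $C_\Lambda\exp(-\mu^{1/2}/(C\lambda_{(k)}))$, with $C$ absolute. For large $\Lambda$, this is at most $\epsilon_k^2$ in late windows.

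\smallskip\noindent\emph{Step 4 (Conclusion).}
Let $q_k$ be the probability that $|\theta|\le\rho$ at the start of window $k$. For $k\ge k_0$, with $k_0$ independent of $x$ and $\epsilon_{k_0}\le1/4$,
\[
q_{k+1}\ge q_k(1-\epsilon_k^2)+(1-q_k)\epsilon_k .
\]
The right side is at least $\epsilon_k$. It is at least $q_k$ if $q_k\le1/2$, and at least $1/4$ otherwise. Hence $q_k\ge\epsilon_{k_0}$ for all $k>k_0$. Moreover $1-q_{k+1}\le(1-\epsilon_k)(1-q_k)+\epsilon_k^2$. So $q_k\to1$, uniformly in $x$, if $\sum\epsilon_k=\infty$. This is the case for $\lambda_\tau=c/\ln(2+\tau)$ with $c\ge c_1$.

We have $f\le0$ everywhere, and $f\le-3/4$ if $\chi\ge3/4$ and $|\theta|\le3\rho$. The lower bound for $\Gamma$ after \eqref{eq:kernel} gives
\[
\max_xv^\tau(x)\le o(1)-C^{-1}\int_{\tau-2}^{\tau-1}\big|\{y:\chi(y)\ge3/4,\ |\theta^y_r|\le3\rho\}\big|\,dr ,
\]
where $C$ depends only on the model. Both assertions follow from Step 3, the bounds for $q_k$, and Fubini's theorem.
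\end{proof}

Take $c>\max(c_*,c_1)$ and $h(\tau)\to0$ in this model. Then $v^\tau\to V$ almost surely with independent noises, while $v^\tau\le V-\gamma$ with probability tending to one with a common noise. There is no conflict with \cite{FSW}, whose concavity hypothesis fails here.

\subsection{Finite state spaces and controlled diffusion coefficients}

Let $\mathbb S$ be finite. Let the rewards $f_i(u)$ and the jump rates $q_{ij}(u)\ge0$, $j\ne i$, be real analytic on $\T^n$. Put
\[
\bH(i,u,v)=f_i(u)+\sum_{j\ne i}q_{ij}(u)(v_j-v_i),
\]
and let $V$ solve $\beta V_i=\max_u\bH(i,u,V)$, with $\beta>0$. An example is the central difference scheme for a problem on $\T$ with a controlled diffusion coefficient. Its rates
\[
q_{i,i\pm1}(u)=\frac{\sigma^2(x_i,u)}{2\Delta x^2}\pm\frac{b(x_i,u)}{2\Delta x}
\]
are nonnegative if $\sigma^2$ is bounded below by a positive constant and $\Delta x$ is small. With $N$ samples per state and independent Brownian motions, the iteration is
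\[
du^{i,l}_\tau=\nabla_u\bH(i,u_\tau^{i,l},v^\tau)\,d\tau+\sqrt{2\lambda_\tau}\,dB_\tau^{i,l},\qquad
\frac{dv_i^\tau}{d\tau}=-\beta v_i^\tau+\frac1N\sum_{l=1}^N\bH(i,u_\tau^{i,l},v^\tau).
\]

\begin{theorem}\label{thm:finite}
Let $\cK=\{v:|v|_\infty\le1+\|f\|_\infty/\beta\}$, and let $\lambda_\tau=c/\ln(2+\tau)$ with
\[
c>\sup\{\dep(\bH(i,\cdot,v)):i\in\mathbb S,\ v\in\cK\}.
\]
For every $\eps>0$ there is $N_0$ such that, for all $N\ge N_0$ and all initial data, $\limsup_{\tau\to\infty}|v^\tau-V|_\infty\le\eps$ almost surely.
\end{theorem}

\begin{proof}
Replace $\T^d$ by $\mathbb S\times[0,1)$ with the uniform probability measure. Assign the sample $u^{i,l}$ to the cell $\{i\}\times[(l-1)/N,l/N)$, and replace $Dv$ by $(v_j-v_i)_j$. The cells have measure $1/(N|\mathbb S|)$, and there is no error from marked points. For large $\tau$, the iterate $v^\tau$ lies in $\cK$ and is uniformly Lipschitz in $\tau$. Section~\ref{sec:langevin} applies to the analytic family $\bH(i,\cdot,v)$, $v\in\cK$.

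Equation \eqref{eq:lin} becomes $\dot z=(Q_t-\beta)z+\bar S_t$. Here $Q_t$ is a bounded rate matrix and $\bar S_t$ is the average of the source over $[0,1)$. The propagator of $Q$ is a stochastic matrix with diagonal entries at least $e^{-C(t-r)}$, and $|\bar S|_\infty\le|\mathbb S|\,\|S\|_1$. So the three parts of Lemma~\ref{lem:lin} hold.

Section~\ref{sec:conv} now applies with one exception. In Step 3 of Proposition~\ref{prop:climb}, the term $C_V|De|$ cannot be absorbed in the rates. Under the present condition on $c$, however, Lemma~\ref{lem:long}(ii) applies to $\psi$ itself. Since $\|M_{2s}\|_\infty\le CY_0$, it gives, on $[3s/2,2s]$,
\[
\frac{dv_i^t}{dt}\ge-\beta v^t_i+\max_u\bH(i,u,v^t)-C'(Y_0+\eps),
\]
with $C'$ independent of $Y_0$ and $\eps$. Insert an optimal control for $V$ and use the comparison principle. This yields $V-v^{2s}\le Ce^{-\beta s/2}+C'(Y_0+\eps)/\beta$, which is the estimate needed in that step.
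\end{proof}

The number $N_0$ stays fixed while the temperature tends to zero. In the finite-difference example, our proof allows it to depend on the grid.

\end{document}
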